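# From Ladders to a Nearly Optimal Dice Enterprise via Harmonic Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A die with $m+1$ faces has unknown, positive face probabilities $p$. A ladder of degree $d$ is a finite distribution whose weights are positive multiples of monomials of degree $d$ in $p$. Morina, Łatuszyński, Nayar and Wendland simulate rational functions by sampling from ladders, and their general bound on the expected number of rolls is exponential in $d$. We give an explicit exact sampler whose expected number of rolls, for every ladder and at every $p$, is at most $8m$ times that of any exact sampler of the same ladder. It is also at most $12d^2/\min_j p_j$, whatever the coefficients, and this order is attained. The optimal cost is governed by a ratio $\kappa(p)$ of Kullback–Leibler divergences. A second sampler has exponential tails and mean $O(\sqrt m\,\kappa(p))$ plus a term depending only on $p$. The factor $\sqrt m$ cannot be reduced in order. The upper bounds pass to all rational functions of a coin, and to those rational functions of a die that arise by merging states of a ladder. Only rolls of the die are counted as cost.

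## 1 Introduction

A Bernoulli factory turns tosses of a coin of unknown bias $p$ into one toss of a coin of bias $f(p)$. The earliest example is von Neumann's fair coin [16]. Keane and O'Brien [4] determined which $f$ are possible, Nacu and Peres [9] linked exponential tails to analyticity, and Mossel and Peres [8] simulated rational functions of a coin by blocks of tosses. Existence criteria for dice and for several coins were found in [6, 11]. Costs of optimal order are known for special families, such as linear functions [3] and certain power series [5].

Morina, Łatuszyński, Nayar and Wendland [7] proposed a general method for rational functions of a die, the Dice Enterprise. It splits the target into a *ladder* $\pi_i(p)\propto R_i\,p_0^{n_{i,0}}\cdots p_m^{n_{i,m}}$ of some degree $d$, and samples the ladder by Coupling From The Past (CFTP). If the monomial $p_b^d$ is present, the expected number of rolls is at most
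$$\frac{(ap_b)^{-2d}-1}{1-ap_b},$$
where $a\in(0,1]$ depends on the coefficients [7, Proposition 3.10]. For a coin and strictly log-concave coefficients, the bound is of order $d/(1-\rho)$, with $\rho<1$ depending on the ladder and on $p$ [7, Proposition 3.12]. Lower bounds were left open, and information criteria were suggested as a route to them.

Several later results are related. Paes Leme and Schneider [12] showed that some rational functions of a three-sided die are not ratios of forms with nonnegative coefficients, so the reduction to ladders needs a hypothesis when $m\ge2$. Taylor [15] characterised the power-law tails attainable uniformly in $p$, with constants depending on the target. Her Lemma 3.1 also gives a cost quadratic in the degree for polynomial targets bounded away from $0$ and $1$. Paes Leme and Niazadeh [10] sample a vertex of a polytope with prescribed mean at polynomial cost, without prescribing its law. Closest in spirit is [1], which has matching bounds on every input for targets proportional to a power of the face probabilities, and which also allows infinitely many faces. We know of no earlier polynomial bound, or optimality result, that covers all ladders.

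In this paper we determine the cost of every ladder up to a factor depending only on the number of faces. Put
$$\kappa(p)=\sup_{q\ne p}\frac{\mathrm{KL}(\pi(p)\,\|\,\pi(q))}{\mathrm{KL}(p\,\|\,q)}.$$
By Wald's classical argument [17], a sampler that is exact for all dice needs on average at least $\kappa(p)$ rolls. We construct one sampler, with no tuning parameter, whose number of rolls $N$ satisfies
$$\mathbb E_p[N]\le\min\Big\{8m\,\kappa(p),\ \frac{12d^2}{\min_jp_j}\Big\}$$
at every $p$ in the open simplex. A refinement has exponential tails and replaces $m$ by $\sqrt m$, up to constants and an additive term depending only on $p$. The optimality on every input concerns the ladder: a function obtained by merging its states inherits the upper bounds, but may be cheaper.

Our sampler is a block simulation in the sense of [8], with a new acceptance rule. Roll the die $M$ times and form the posterior law of $p$ under the uniform prior. Return state $i$ with probability equal to the posterior *harmonic* mean of $\pi_i$, and otherwise try again. This rule is exact for every $M\geq d$, and it fails with probability at most $m\kappa(p)/(M+1)$.

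Section 2 fixes the notation and collects properties of $\kappa$. Section 3 constructs the samplers and states the results, and Section 4 gives examples. Appendix A recalls standard tools, and Appendix B contains the proofs.

## 2 Notation and Preliminaries

For $m\ge1$ let $\Delta^m$ be the set of probability vectors $p=(p_0,\dots,p_m)$ with positive entries, let $\bar\Delta^m$ be its closure, and put $p_{\min}=\min_jp_j$. For a real vector $y$ we write $|y|=\sum_jy_j$ (a signed sum), $p^y=\prod_jp_j^{y_j}$, and $\|y\|$ for the Euclidean norm. If all $y_j>-1$, we set
$$y!=\prod_j\Gamma(y_j+1),\qquad \omega(y)=\frac{\Gamma(|y|+1)}{y!}\,p^y .$$
Let $\Lambda_M$ be the set of nonnegative integer vectors $x$ with $|x|=M$. The face counts of $M$ rolls equal $x\in\Lambda_M$ with probability $\omega(x)$. Vectors are compared coordinatewise, and $e_j$ is the $j$th unit vector.

**Definition 2.1** (Dice enterprise). A *dice enterprise* for $f:\Delta^m\to\Delta^v$ is an algorithm that uses independent rolls of a $p$-die and independent uniform variables and, for every $p\in\Delta^m$, halts almost surely with an output $Y\sim f(p)$. Its cost is the number $N$ of rolls. Uniform variables and exact computations with known real numbers are free.

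### 2.1 Ladders

**Definition 2.2** (Ladder, after [7]). A *ladder* of degree $d$ is a map $\pi:\Delta^m\to\Delta^k$ of the form
$$\pi_i(p)=\frac{R_i\,p^{n_i}}{C(p)},\qquad C(p)=\sum_{l=0}^kR_l\,p^{n_l},\qquad R_i>0,\quad n_i\in\Lambda_d .$$

Unlike [7], we allow $C$ to vanish on the boundary of the simplex, and we need neither fineness nor connectedness. Cancelling a common monomial leaves $\pi$ unchanged and lowers $d$. We therefore assume throughout that for each $j$ some state has $n_{i,j}=0$. We exclude constant ladders, so $d\ge1$.

We write $\mathbb E_\nu$ for expectation over a state $I\sim\nu$, and $\mathbb E_\pi$ when $\nu=\pi(p)$. Let $\mu=\mathbb E_\pi[n_I]$, so that $\mu_j=p_j\,\partial_j\log C(p)$ and $|\mu|=d$. Directly from the definition,
$$\mathrm{KL}(\pi(p)\|\pi(q))=\log\frac{C(q)}{C(p)}-\sum_j\mu_j\log\frac{q_j}{p_j}.\tag{1}$$

### 2.2 The information ratio

**Definition 2.3.** The *information ratio* $\kappa=\kappa(p)$ of a ladder is the supremum of $\mathrm{KL}(\pi(p)\|\pi(q))/\mathrm{KL}(p\|q)$ over $q\in\Delta^m\setminus\{p\}$.

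**Lemma 2.4** (Wald's bound). *Every dice enterprise for $\pi$ has $\mathbb E_p[N]\ge\kappa(p)$ for all $p\in\Delta^m$.*

**Lemma 2.5.** *For every ladder and every $p\in\Delta^m$:*

(a) *$\kappa\le d\sum_iR_i/C(p)<\infty$.*

(b) *The vector $s=\kappa p-\mu$ is nonnegative, and $C(q)\le C(p)\,p^sq^{-s}$ for all $q\in\Delta^m$. In particular $\kappa\ge d$.*

(c) *For all $\theta\in\mathbb R^{m+1}$, $\ \log\mathbb E_\pi\,e^{\theta\cdot(n_I-\mu)}\le\kappa\sum_jp_j(e^{\theta_j}-1-\theta_j)$.*

(d) *For every $j$, $\ \kappa\ge\operatorname{Var}_\pi(n_{I,j})/(p_j(1-p_j))$.*

## 3 A nearly optimal dice enterprise for ladders

### 3.1 Construction of the blocks

**Definition 3.1** (Block). Let $M\ge d$ and $h:\Lambda_{M-d}\to(0,\infty)$. For $x\in\Lambda_M$ put
$$a_i(x)=x!\,R_i\,h(x-n_i)\ \text{ if } n_i\le x,\qquad a_i(x)=0\ \text{ otherwise}.$$
The weights $h$ are *admissible* if $\sum_ia_i(x)\le1$ for all $x$. A *block of length $M$* with admissible weights rolls the die $M$ times and records the counts $x$. It returns $i$ with probability $a_i(x)$, and fails with the remaining probability. Blocks of length $M<d$ always fail.

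The probability that a block returns $i$ is
$$\sum_x\omega(x)a_i(x)=\alpha_M(p)\,\pi_i(p),\qquad\text{where}\quad\alpha_M(p)=M!\,C(p)\sum_{z\in\Lambda_{M-d}}h(z)\,p^z.\tag{2}$$
So the block succeeds with probability $\alpha_M(p)$, and given success its output has law $\pi(p)$. The task is to find admissible weights that make $\alpha_M$ large without knowing $p$.

**Proposition 3.2.** *The harmonic weights*
$$h(z)=\Big(\sum_lR_l\,(z+n_l)!\Big)^{-1}\tag{3}$$
*are admissible. For $n_i\le x$ they give $a_i(x)=1/\mathbb E[1/\pi_i(Q)]$, where $Q\sim\mathrm{Dirichlet}(x_0+1,\dots,x_m+1)$.*

Given $x$, all the $a_i(x)$ can be computed with $O(k^2(d+m))$ arithmetic operations.

> **Algorithm 1** (Harmonic dice enterprise)
>
> **Input:** a ladder $\pi$ and a $p$-die. **Output:** a sample from $\pi(p)$.
>
> 1. For $r=0,1,2,\dots$, run a block of length $2^r-1$ on fresh rolls, with weights (3).
> 2. Stop at the first success and return its output.

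### 3.2 Efficiency of the algorithm

**Proposition 3.3.** *With harmonic weights,*
$$\alpha_M(p)\ge\prod_{j=1}^m\Big(1-\frac{\kappa(p)}{M+j}\Big)\qquad\text{if } M>\kappa(p)-1,\tag{4}$$
$$\alpha_M(p)\ge\exp\Big(-\frac{d^2}{(M-d+1)\,p_{\min}}\Big)\qquad\text{if } M\ge d.\tag{5}$$

Equality holds in (4) for $m=1$ and $\pi(p)=p$. The two bounds lead to our main result.

**Theorem 3.4.** *Let $\pi:\Delta^m\to\Delta^k$ be a ladder of degree $d$. Algorithm 1 is a dice enterprise for $\pi$, its output is independent of $N$, and for every $p\in\Delta^m$,*
$$\kappa(p)\le\mathbb E_p[N]\le\min\Big\{8m\,\kappa(p),\ \frac{12d^2}{p_{\min}}\Big\}.$$
*In particular, if $N'$ is the number of rolls of any other dice enterprise for $\pi$, then $\mathbb E_p[N]\le8m\,\mathbb E_p[N']$ for every $p\in\Delta^m$.*

**Remark 3.5.** If a bound $\kappa(p)\le\bar\kappa$ is known, one may repeat blocks of the fixed length $M=\lceil(m+1)\bar\kappa\rceil-1$. By (4) they succeed with probability at least $(m/(m+1))^m$. The mean cost is then at most $(m+1)(1+1/m)^m\bar\kappa$, which is $4\bar\kappa$ for a coin.

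We now pass to rational functions. For a form $C_0$ that is positive on $\Delta^m$, define $\kappa_0(p)$ as in Definition 2.3, taking as numerator the right side of (1) with $C=C_0$ and $\mu_j=p_j\partial_j\log C_0(p)$.

**Corollary 3.6.** *Let $f=(G_0,\dots,G_v)/C_0:\Delta^m\to\Delta^v$ be nonconstant, where the $G_i$ are forms of degree $d_0$ with sum $C_0$. Suppose that every $(p_0+\dots+p_m)^rG_i$ has nonnegative coefficients. Then $f$ has a dice enterprise with*
$$\mathbb E_p[N]\le\min\Big\{8m\,\big(r+\kappa_0(p)\big),\ \frac{12(d_0+r)^2}{p_{\min}}\Big\}.$$
*Such an $r$ exists if each $G_i$ is a monomial times a form positive on $\bar\Delta^m$. For $m=1$, every rational $f:\Delta^1\to\Delta^v$ can be written in this way.*

Thus the Pólya exponent $r$ enters the cost only linearly.

### 3.3 Exponential tails and dice with many faces

To reduce the factor $m$ we enlarge the weights. For $\nu\in\bar\Delta^k$ let $u_j$ and $V_j$ be the mean and variance of $n_{I,j}$ under $\nu$, and let $H(\nu)=\sum_i\nu_i\log(\nu_i/R_i)$. Define
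$$B_j(z,\nu)=\frac{V_j}{2\,(z_j+1+2u_j+\sqrt{V_j})},\qquad\Phi(z,\nu)=\log\,(z+u)!-\sum_jB_j(z,\nu),$$
$$h^*(z)=\min_{\nu\in\bar\Delta^k}\exp\{H(\nu)-\Phi(z,\nu)\}.\tag{6}$$
We make no claim about the time needed to compute this minimum.

**Proposition 3.7.** *The weights (6) are admissible and are at least as large as the weights (3).*

**Proposition 3.8.** *For every $p\in\Delta^m$ there is a number $t_0(p)\ge0$, independent of the ladder, such that the weights (6) give $\alpha_M(p)\ge2/3$ whenever $M\ge20\sqrt m\,\kappa(p)+t_0(p)$.*

To obtain exponential tails, we choose the block length by trial runs.

> **Algorithm 2** (Dice enterprise with trial runs)
>
> **Input:** a ladder $\pi$ and a $p$-die. **Output:** a sample from $\pi(p)$.
>
> All blocks use weights (6). In round $r=0,1,2,\dots$:
>
> 1. Roll the die $2^r$ times. For each $l\in\{0,\dots,r\}$, cut these rolls into $2^{r-l}$ blocks of length $2^l$ and run them, discarding the outputs. Call $l$ *good* if at least half of them succeed.
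> 2. Let $\hat l$ be the least good $l$, or $r$ if there is none.
> 3. Run $2^{r-\hat l}$ blocks of length $2^{\hat l}$ on fresh rolls. If any succeeds, return the output of the first that does.

**Theorem 3.9.** *Let $\pi:\Delta^m\to\Delta^k$ be a ladder of degree $d$. Algorithm 2 is a dice enterprise for $\pi$ whose output is independent of $N$. For all $p\in\Delta^m$ and $t\ge0$,*
$$\mathbb P_p(N>t)\le3\exp\Big(-\frac t{288\,\tau}\Big),\qquad\tau=\min\Big\{3m\,\kappa(p),\ \frac{4d^2}{p_{\min}},\ 20\sqrt m\,\kappa(p)+t_0(p)\Big\}.$$
*With weights (3) in place of (6), the same holds with the third entry of the minimum omitted.*

If $C$ has no zero on $\bar\Delta^m$, as assumed in [7], then $\kappa$ is bounded by Lemma 2.5(a), and the tails are exponential uniformly in $p$.

### 3.4 Sharpness

**Proposition 3.10.** *Let $m\ge1$.*

(a) *For every $p\in\Delta^m$ and $d\ge1$, there is a two-state ladder of degree $d$ for which every dice enterprise has $\mathbb E_p[N]\ge d^2/(4p_{\min})$.*

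(b) *Let $p$ be the fair die and let $d\ge10$ be a multiple of $m+1$. There is a ladder of degree $d$ with $\kappa(p)=d$ for which every dice enterprise has $\mathbb E_p[N]\ge\sqrt m\,\kappa(p)/160$.*

By (a), the order $d^2/p_{\min}$ is the true worst case, even when the output is a coin. In (b) the degree can be arbitrarily large, so no additive term depending only on $p$ allows a factor of smaller order than $\sqrt m$ in Theorem 3.9.

## 4 Examples

**Example 1** (Log-concave denominators). Suppose that $\log C$ is concave on $\Delta^m$, as it is for a product of linear forms with nonnegative coefficients. Then $\log(C(q)/C(p))\le\sum_j\mu_j(q_j/p_j-1)$. With $\varphi(t)=t-1-\log t\ge0$, identity (1) gives
$$\mathrm{KL}(\pi(p)\|\pi(q))\le\sum_j\mu_j\,\varphi(q_j/p_j),\qquad\text{while}\qquad\mathrm{KL}(p\|q)=\sum_jp_j\,\varphi(q_j/p_j).$$
Together with Lemma 2.5(b), this shows that $\kappa(p)=\max_j\mu_j/p_j\le d/p_{\min}$. The cost is therefore at most linear in the degree, for any number of faces.

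For $C=\sum_jR_jp_j$ we get $\kappa=\max_jR_j/C(p)$. This is exactly the cost of the weighted Bernoulli race (cf. [2]) that accepts a roll $j$ with probability $R_j/\max_lR_l$.

**Example 2** (Log-concave coefficients). Log-concavity of the coefficients does not have the same effect. Take a fair coin, $n_i=(d-i,i)$ and $R_i=e^{-\eta i^2}$ for $0\le i\le d$. As $\eta\downarrow0$, the variance of $I$ tends to $d(d+2)/12$. By Lemmas 2.4 and 2.5(d), every enterprise needs on average at least $d^2/3$ tosses when $\eta$ is small. Hence the factor $1/(1-\rho)$ in [7, Proposition 3.12] cannot be replaced by a constant, for any algorithm.

**Example 3** (A benchmark). For $\pi\propto(p_1^{20},\,p_0^{10}p_1^{10},\,p_0^{20})$ and a fair coin, Lemma 2.5(d) gives $\kappa\ge800/3$. The best empirical mean reported in [7], after tuning the number of augmentations, is $471.4$. That value is within a factor $1.8$ of the optimum. We do not claim to beat tuned CFTP on such examples: Theorem 3.4 instead guarantees a bounded factor on every ladder, for fixed $m$ and without tuning.

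## 5 Conclusions

For a fixed number of faces, the information ratio determines the cost of exact sampling from a ladder up to a constant factor, and one explicit rule attains it at all $p$ simultaneously. For ladders of large degree, the largest possible gap between the optimal cost and $\kappa$ has order $\sqrt m$.

Two questions remain open. The first is whether $t_0(p)$ can be removed from Theorem 3.9. The second is how to choose the ladder for a given rational function, and when some choice is optimal for the function itself.

## Appendix A: Background

### A.1 Standard facts

*Gibbs' inequality* states that $\sum_i\nu_i\log(c_i/\nu_i)\le\log\sum_ic_i$ for a probability vector $\nu$ and positive numbers $c_i$.

*Dirichlet's integral*, with $dq=dq_1\cdots dq_m$ and all $y_j>-1$, is
$$\int_{\Delta^m}q^y\,dq=\frac{y!}{\Gamma(|y|+m+1)}.\tag{7}$$

The digamma function $\psi=(\log\Gamma)'$ satisfies $\psi'(t+1)\le1/t\le\psi'(t)$ for $t>0$, and $\psi(t+1)=\log t+O(1/t)$ as $t\to\infty$.

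*Pólya's theorem* [14] states that if a form $G$ is positive on the closed simplex, then $(p_0+\dots+p_m)^rG$ has positive coefficients for all large $r$.

### A.2 Wald's bound

We recall the proof of Lemma 2.4. Assume $\mathbb E_p[N]<\infty$ and fix $q\in\Delta^m$. Let $W$ be the sum of $\log(p_j/q_j)$ over the faces $j$ shown by the $N$ rolls. A change of measure and Jensen's inequality give
$$\pi_i(q)=\mathbb E_p[e^{-W};\,Y=i]\ge\pi_i(p)\exp\big(-\mathbb E_p[W\mid Y=i]\big).$$
Take logarithms and average over $i\sim\pi(p)$. By Wald's identity,
$$\mathrm{KL}(\pi(p)\|\pi(q))\le\mathbb E_p[W]=\mathbb E_p[N]\,\mathrm{KL}(p\|q).\qquad\square$$

## Appendix B: Proofs

**Proof of Lemma 2.5.** (a) Draw $i$ with probability proportional to $R_i$ and roll $d$ times. Return $i$ if the rolls spell a fixed word with counts $n_i$, and otherwise repeat. This enterprise has mean cost $d\sum_iR_i/C(p)$, so Lemma 2.4 gives the claim.

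(b) By (1), the bound on $C(q)$ is a rearrangement of $\mathrm{KL}(\pi(p)\|\pi(q))\le\kappa\,\mathrm{KL}(p\|q)$. Let $q_j\to0$ while the other coordinates tend to $1/m$. Some monomial of $C$ does not contain $q_j$, so $C(q)$ has a positive limit. This rules out $s_j<0$. Summing over $j$ gives $\kappa\ge d$.

(c) For $q_j\propto p_je^{\theta_j}$, identity (1) and the homogeneity of $C$ give
$$\mathrm{KL}(\pi(p)\|\pi(q))=\log\mathbb E_\pi e^{\theta\cdot(n_I-\mu)},\qquad\mathrm{KL}(p\|q)=\log\sum_jp_je^{\theta_j}-\theta\cdot p.$$
Apply $\log t\le t-1$ to the second expression.

(d) Take $\theta=te_j$ in these two identities, divide, and let $t\to0$. $\square$

**Proof of Proposition 3.2.** By (7), for $z\in\Lambda_{M-d}$,
$$\frac1{h(z)}=(M+m)!\int_{\Delta^m}C(q)\,q^z\,dq.\tag{8}$$
The density of $Q$ is $(M+m)!\,q^x/x!$. For $n_i\le x$ it follows that
$$\frac1{a_i(x)}=\frac{(M+m)!}{x!}\int_{\Delta^m}\frac{C(q)}{R_i\,q^{n_i}}\,q^x\,dq=\mathbb E\Big[\frac1{\pi_i(Q)}\Big].$$
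By Jensen's inequality $a_i(x)\le\mathbb E[\pi_i(Q)]$, and these upper bounds sum to at most one. $\square$

For (4) we need a version of the multinomial theorem with fractional exponents.

**Lemma B.1.** *Let $a\in(-1,0]^{m+1}$, and let $T$ be an integer with $T+|a|>-1$. Then $\Sigma_T:=\sum_{x\in\Lambda_T}\omega(x+a)\ge1$.*

*Proof.* The hypothesis forces $T\ge0$. Let $x\in\Lambda_{T+1}$ and $y=x+a$, so that $|y|>0$. Since $y_j\le0$ when $x_j=0$,
$$\omega(y)=\sum_j\frac{y_j}{|y|}\,\omega(y)\le\sum_{j:\,x_j\ge1}\frac{y_j}{|y|}\,\omega(y)=\sum_{j:\,x_j\ge1}p_j\,\omega(y-e_j).$$
Summing over $x$ gives $\Sigma_{T+1}\le\Sigma_T$.

Let $X_T$ be the counts of the first $T$ rolls. Then $\Sigma_T=\mathbb E_p[\omega(X_T+a)/\omega(X_T)]$. The ratio tends to $1$ almost surely, because $X_T/T\to p$ and $\Gamma(t+b)/\Gamma(t)\sim t^b$ as $t\to\infty$. Fatou's lemma gives $\liminf_T\Sigma_T\ge1$, and monotonicity finishes the proof. $\square$

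**Proof of Proposition 3.3.** We begin with (4). Note that $M>\kappa-1$ implies $M\ge d$. Take $s$ from Lemma 2.5(b), so that $|s|=\kappa-d$. Let $z\in\Lambda_{M-d}$ be such that $y=z-s$ has all coordinates above $-1$. Then $|y|=M-\kappa$, and (8), Lemma 2.5(b) and (7) give
$$\frac1{h(z)}\le(M+m)!\;C(p)\,p^s\,\frac{y!}{\Gamma(M-\kappa+m+1)}.$$
Equivalently,
$$M!\,C(p)\,h(z)\,p^z\ge\omega(y)\prod_{j=1}^m\frac{M-\kappa+j}{M+j}.$$
Put $a=\lfloor s\rfloor-s$ and $T=M-d-|\lfloor s\rfloor|$, with floors taken coordinatewise. Then $T+|a|=M-\kappa>-1$. Because $s\ge0$, each $x\in\Lambda_T$ yields a vector $z=x+\lfloor s\rfloor\in\Lambda_{M-d}$ with $y=x+a$. Summing over these $z$ in (2) and applying Lemma B.1 proves (4).

For (5), let $Z$ be the counts of $M-d$ rolls, and write $(M)_d=M(M-1)\cdots(M-d+1)$. By (2) and Jensen's inequality,
$$\alpha_M(p)=\mathbb E\Big[\frac{(M)_d\,C(p)}{\sum_lR_l\,(Z+n_l)!/Z!}\Big]\ge\frac{(M)_d\,C(p)}{\sum_lR_l\,\mathbb E[(Z+n_l)!/Z!]}.\tag{9}$$
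Fix $n\in\Lambda_d$. Vandermonde's identity and the factorial moments of the multinomial law give
$$\mathbb E\Big[\frac{(Z+n)!}{Z!}\Big]=\sum_{0\le t\le n}(M-d)_{d-|t|}\;p^{n-t}\prod_j\binom{n_j}{t_j}(n_j)_{t_j},$$
where $t$ ranges over integer vectors. We have
$$(M-d)_{d-|t|}\le(M)_{d-|t|}\le\frac{(M)_d}{(M-d+1)^{|t|}},\qquad\binom{n_j}{t_j}(n_j)_{t_j}\le\frac{n_j^{2t_j}}{t_j!}.$$
Therefore
$$\mathbb E\Big[\frac{(Z+n)!}{Z!}\Big]\le(M)_d\,p^n\exp\Big(\sum_j\frac{n_j^2}{(M-d+1)p_j}\Big).$$
Since $\sum_jn_j^2/p_j\le d^2/p_{\min}$, substituting in (9) proves (5). $\square$

**Proof of Theorem 3.4.** The blocks are independent. By (2), given the index of the first success, the output has law $\pi(p)$. This gives exactness and independence from $N$, once we show that the mean cost is finite.

Let $\sigma=d^2/p_{\min}$ and $\tau=\min\{m\kappa,\ \sigma+d\}\ge1$. We claim that
$$1-\alpha_M(p)\le\frac\tau{M+1}\qquad\text{for all }M\ge0.$$
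This is trivial if $M+1\le\tau$, so suppose $M+1>\tau$. If $\tau=m\kappa$, the claim follows from (4). If $\tau=\sigma+d$, then (5) gives $1-\alpha_M\le\sigma/(M+1-d)\le(\sigma+d)/(M+1)$.

Choose the integer $r_0\ge0$ with $2^{r_0}=\theta\tau$ and $1\le\theta<2$. For $l\ge1$, the block with index $r_0+l$ is reached with probability at most $\prod_{i=0}^{l-1}(\theta2^i)^{-1}$. Hence
$$\mathbb E_p[N]\le\tau\Big(2\theta+\sum_{l\ge1}\theta^{1-l}\,2^{l(3-l)/2}\Big)\le\tau\Big(2\theta+2+\frac2\theta+\frac{1.3}{\theta^2}\Big).$$
The last bracket is convex in $\theta$ and is below $8$ at $\theta=1$ and $\theta=2$. So $\mathbb E_p[N]\le8\tau$. Since $p_{\min}\le1/2$, we have $d\le\sigma/2$, and the upper bound follows. The remaining claims follow from Lemma 2.4. $\square$

**Proof of Corollary 3.6.** We use the reduction of [7, 8]. The nonzero terms of the forms $(p_0+\dots+p_m)^rG_i$ are the states of a ladder of degree at most $d_0+r$. Reporting the form to which the sampled term belongs gives a draw from $f(p)$.

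Identity (1) holds also before common monomials are cancelled. Multiplying $C_0$ by $(p_0+\dots+p_m)^r$ preserves its values on the simplex and adds $rp$ to $\mu$. It therefore adds $r\,\mathrm{KL}(p\|q)$ to the right side of (1). So $\kappa=r+\kappa_0$, and Theorem 3.4 applies.

The existence of $r$ is Pólya's theorem. For $m=1$, write $f$ over a common denominator that is positive on the open interval, and homogenise. The numerators can vanish on $\bar\Delta^1$ only at the endpoints, and those zeros are factors $p_0$ or $p_1$. $\square$

**Proof of Proposition 3.7.** Since $\log\Gamma$ is convex and $B_j\ge0$, we have $\Phi(z,\nu)\le\mathbb E_\nu\log\,(z+n_I)!$. Gibbs' inequality then gives $\Phi(z,\nu)-H(\nu)\le\log\sum_lR_l(z+n_l)!$. Hence $h^*$ is at least (3).

For admissibility, fix $x\in\Lambda_M$ and let $A=\{i:n_i\le x\}$, which we may assume nonempty. We first show that every $\nu$ supported on $A$ satisfies
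$$\mathbb E_\nu\,\Phi(x-n_I,\nu)\ge\log x!.\tag{10}$$
Both sides are sums over $j$, so we treat one coordinate and drop its index. Put $Z=x-n_I\in[0,x]$, which has mean $x-u$ and variance $V$. On $(0,x+1+u]$ we have $\psi'\ge1/(x+1+u)$. Taylor's formula at $x+1$ gives
$$\mathbb E_\nu\log\Gamma(Z+u+1)\ge\log x!+\frac V{2(x+1+u)}.$$
Next let $b=1+2u+\sqrt V$ and $t=\mathbb E_\nu Z+b$. Then
$$\mathbb E_\nu\frac1{Z+b}=\frac1t+\mathbb E_\nu\frac{(Z-\mathbb E_\nu Z)^2}{t^2(Z+b)}\le\frac{t+\sqrt V}{t^2}\le\frac1{t-\sqrt V}=\frac1{x+1+u}.$$
These two estimates prove (10).

For $\nu$ supported on $A$ and $i\in A$, put
$$c_i(\nu)=x!\,R_i\exp\{H(\nu)-\Phi(x-n_i,\nu)\}.$$
These functions are positive and continuous, and $a_i(x)\le c_i(\nu)$ by (6). By Brouwer's theorem there is a $\nu$ with $\nu_i=c_i(\nu)/c$ for all $i\in A$, where $c=\sum_{i\in A}c_i(\nu)$. For this $\nu$,
$$\log c=\sum_{i\in A}\nu_i\log\frac{c_i(\nu)}{\nu_i}=\log x!-\mathbb E_\nu\Phi(x-n_I,\nu)\le0.$$
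Hence $\sum_ia_i(x)\le c\le1$. $\square$

**Proof of Proposition 3.8.** Fix $p$ and put $\varepsilon=1/(20\sqrt m)$ and $L=10\sqrt m$. We let $M\to\infty$ and consider all ladders with $\kappa(p)\le\varepsilon M$. Every $O(\cdot)$, $o(\cdot)$ and threshold for $M$ below depends only on $p$. It suffices to show that $\alpha_M(p)\ge0.7-o(1)$.

Let $\lambda_j=Mp_j$ and $b_j=\varepsilon\lambda_j$. By Lemma 2.5, $\mu_j\le b_j$, $d\le M$, and
$$\log\mathbb E_\pi e^{\theta\cdot(n_I-\mu)}\le\sum_jb_j(e^{\theta_j}-1-\theta_j)\qquad(\theta\in\mathbb R^{m+1}).\tag{11}$$
For $b>0$ and $t\ge-b$ define
$$J_b(t)=\sup_{\theta\in\mathbb R}\{\theta t-b(e^\theta-1-\theta)\}=\int_0^t\frac{t-t'}{b+t'}\,dt'.$$
For $x\in\Lambda_M$ put $g_j=(x_j-\lambda_j)/\sqrt{\lambda_j}$, and let $\mathcal G=\{x:\|g\|\le L\}$. For the counts $X$ of $M$ rolls, $\mathbb E_p\|g\|^2=m$, so $\mathbb P_p(X\in\mathcal G)\ge0.99$.

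*Step 1: a formula for the terms of (2).* Round $\mu$ to a vector $c\in\Lambda_d$ with $-1<c_j-\mu_j<1$ for all $j$. For $x\in\mathcal G$ set $z=x-c$ and $y=z+\mu$. For large $M$ all $z_j$ are positive. Moreover $|y|=M$ and $y=x+O(1)$.

For $t$ between $x_j$ and $y_j$ we have $\psi(t+1)=\log\lambda_j+O(M^{-1/2})$. Since $|y|=|x|$, this gives $\omega(y)=(1+o(1))\,\omega(x)$.

For $\nu\in\bar\Delta^k$ write $\delta=u-\mu$ and $K=\mathrm{KL}(\nu\|\pi(p))$. Then $|\delta|=0$ and $H(\nu)=K+\sum_ju_j\log p_j-\log C(p)$. Substituting in (6) gives
$$M!\,C(p)\,h^*(z)\,p^z=\omega(y)\exp\big(-\max_\nu F(\nu)\big),\tag{12}$$
where
$$F(\nu)=\sum_j\Big[\log\frac{\Gamma(y_j+1+\delta_j)}{\Gamma(y_j+1)}-\delta_j\log\lambda_j-B_j(z,\nu)\Big]-K.$$
Put $\xi_j=\psi(y_j+1)-\log\lambda_j=g_j/\sqrt{\lambda_j}+O(1/M)$. Taylor's formula and $\psi'(t+1)\le1/t$ yield
$$F(\nu)\le\delta\cdot\xi+\sum_jJ_{y_j}(\delta_j)-\sum_jB_j-K.\tag{13}$$
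Also $-b_j\le\delta_j\le M$, and Gibbs' inequality combined with (11) gives
$$K\ge\sum_jJ_{b_j}(\delta_j)\ge\frac{\|\delta\|^2}{4M}.\tag{14}$$

*Step 2: localisation.* Let $\gamma=p_{\min}/4$. For large $M$ we have $y_j-b_j\ge\lambda_j/2$. Hence, for $-b_j<t\le M$,
$$\frac{b_j+t}{y_j+t}\le\frac{b_j+M}{y_j+M}\le1-\gamma.$$
So $J_{y_j}(\delta_j)\le(1-\gamma)J_{b_j}(\delta_j)$. As $\|\xi\|=O(M^{-1/2})$, inequalities (13) and (14) imply
$$F(\nu)\le O(\sqrt K)-\gamma K-\sum_jB_j.$$
Suppose from now on that $F(\nu)\ge0$. Then $K=O(1)$, $\|\delta\|=O(\sqrt M)$ and $B_j=O(1)$. The denominator of $B_j$ is $O(M)$, so $V_j=O(M)$. It follows that
$$z_j+1+2u_j+\sqrt{V_j}=\lambda_j+\mu_j+O(\sqrt M)\le(1+\varepsilon+o(1))\lambda_j.$$
Thus $B_j\ge(1-\varepsilon)V_j/(2\lambda_j)$ for large $M$.

*Step 3: removing the maximum over $\nu$.* Define vectors $w_i$ by $w_{i,j}=(n_{i,j}-\mu_j)/\sqrt{\lambda_j}$, and let $\bar w=\mathbb E_\nu w_I$. By Step 2, $\bar w=O(1)$. Consequently
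$$\delta\cdot\xi=g\cdot\bar w+o(1),\qquad\sum_jJ_{y_j}(\delta_j)=\tfrac12\|\bar w\|^2+o(1),\qquad\|\bar w\|^2\le2\varepsilon K+o(1),$$
the last by the first inequality of (14). Also $\sum_jV_j/\lambda_j=\mathbb E_\nu\|w_I\|^2-\|\bar w\|^2$. Put
$$\phi_i=g\cdot w_i-\tfrac{1-\varepsilon}2\|w_i\|^2,\qquad r=\frac1{1-2\varepsilon},\qquad S(x)=\mathbb E_\pi e^{r\phi_I}.$$
Then (13) and Gibbs' inequality give
$$F(\nu)\le\mathbb E_\nu\phi_I+\|\bar w\|^2-K+o(1)\le\mathbb E_\nu\phi_I-\frac Kr+o(1)\le\frac1r\log S(x)+o(1).$$
Including the measures with $F(\nu)<0$, we get $\max_\nu F\le\log\max\{1,S(x)\}+o(1)$. Sum (12) over $x\in\mathcal G$ and use $\min\{1,1/S\}\ge1-S/4$. This yields
$$\alpha_M(p)\ge0.99-\tfrac14\,\mathbb E_p[S(X);\,X\in\mathcal G]-o(1).\tag{15}$$

*Step 4: the mean of $S$.* If $\|w_i\|>3L$, then $\phi_i\le0$ on $\mathcal G$. If $\|w_i\|\le3L$, the multinomial bound $\log\mathbb E_pe^{\theta\cdot(X-\lambda)}\le\sum_j\lambda_j(e^{\theta_j}-1-\theta_j)$ gives
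$$\log\mathbb E_pe^{r\phi_i}\le\tfrac r2(r-1+\varepsilon)\|w_i\|^2+o(1)\le2\varepsilon\|w_i\|^2+o(1).$$
Here we used $r-1=2\varepsilon r$ and $r\le10/9$. Let $\beta=2\varepsilon(m+1)$, so that $\beta\varepsilon\le1/100$. By convexity, $e^{2\varepsilon\|w\|^2}\le\frac1{m+1}\sum_je^{\beta w_j^2}$. Therefore
$$\mathbb E_p[S(X);\,X\in\mathcal G]\le1+\max_j\mathbb E_\pi\big[e^{\beta w_{I,j}^2}-1;\ w_{I,j}^2\le9L^2\big]+o(1).$$
For $0\le t\le3L$ and large $M$ we have $t\sqrt{\lambda_j}\le b_j$, and so $J_{b_j}(\pm t\sqrt{\lambda_j})\ge t^2/(4\varepsilon)$. Chernoff's bound and (11) give $\mathbb P_\pi(w_{I,j}^2>t^2)\le2e^{-t^2/(4\varepsilon)}$. Each expectation in the maximum is therefore at most
$$\int_0^\infty4\beta t\,e^{\beta t^2-t^2/(4\varepsilon)}\,dt=\frac{8\beta\varepsilon}{1-4\beta\varepsilon}\le\frac1{12}.$$
By (15), $\alpha_M(p)\ge0.99-13/48-o(1)\ge0.7-o(1)$. $\square$

**Proof of Theorem 3.9.** Condition on all trial runs and on which blocks of step 3 succeed. These determine $N$, and by (2) the output still has law $\pi(p)$. It remains to prove the tail bound, which also gives termination.

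By Propositions 3.3, 3.7 and 3.8, $\alpha_M(p)\ge2/3$ for all $M\ge\tau$. For the second entry of $\tau$, this uses $d\le d^2/p_{\min}$ and $e^{-1/3}>2/3$. The first two entries need only the weights (3).

Let $l_0=\lceil\log_2\tau\rceil$ and consider a round $r\ge l_0$. Put $T_l=2^{r-l}$ and $\zeta=e^{-T_{l_0}/18}$. By Hoeffding's inequality, $l_0$ fails to be good with probability at most $\zeta$. If $l_0$ is good, then $\hat l$ is good and $\hat l\le l_0$.

For $l\le l_0$, consider the event that $l$ is good, $\hat l=l$, and step 3 fails. Its probability is at most $e^{-T_l/18}$. Indeed, if $\alpha_{2^l}\le1/3$, Hoeffding's inequality gives this bound on the probability that $l$ is good. Otherwise step 3 fails with conditional probability at most $(2/3)^{T_l}$.

So the round fails with probability at most $\zeta+\sum_{i\ge0}\zeta^{2^i}$. This is at most $3\zeta$ when $\zeta\le1/2$, and the bound $3\zeta$ is trivial otherwise.

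The theorem is trivial for $t<16\tau$. For larger $t$, let $r$ be the largest integer with $2^{r+2}\le t$. Then $r\ge l_0$ and $T_{l_0}\ge t/(16\tau)$. Rounds $0,\dots,r$ use fewer than $2^{r+2}$ rolls, so $N>t$ requires round $r$ to fail. This has probability at most $3e^{-t/(288\tau)}$. $\square$

**Proof of Proposition 3.10.** (a) Relabel the faces so that $p_0=p_{\min}$. Take $n_0=de_0$, $n_1=de_1$, $R_0=p_0^{-d}$ and $R_1=p_1^{-d}$. At the given $p$ the two states are equally likely, so $\operatorname{Var}_\pi(n_{I,0})=d^2/4$. Apply Lemmas 2.5(d) and 2.4.

(b) Let $\ell=m+1$. Take one state with coefficient $d!/n!$ for each $n\in\Lambda_d$, and one further state $*$ with exponent $dp$ and coefficient $\ell^d$. On the simplex,
$$C(q)=1+e^{-d\,\mathrm{KL}(p\|q)},\qquad\pi_*(q)\le e^{-d\,\mathrm{KL}(p\|q)},\qquad\pi_*(p)=\tfrac12.$$
Here $\mu=dp$ and $C(q)\le C(p)$, so (1) gives $\kappa(p)\le d$. Equality follows from Lemma 2.5(b).

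For the lower bound we use Paninski's perturbation of the uniform law [13]. Let $\eta^2=9/d<1$ and form $b=\lfloor\ell/2\rfloor\ge\ell/3$ disjoint pairs of faces. For $\varsigma\in\{\pm1\}^b$, let $q^\varsigma$ give the $i$th pair the probabilities $(1+\varsigma_i\eta)/\ell$ and $(1-\varsigma_i\eta)/\ell$. An unpaired face keeps probability $1/\ell$. Then
$$\mathrm{KL}(p\|q^\varsigma)=-\frac b\ell\log(1-\eta^2)\ge\frac3d,$$
so $\pi_*(q^\varsigma)\le e^{-3}<1/20$.

Take any enterprise with $\mathbb E_p[N]<\infty$ and let $T=\lfloor8\,\mathbb E_p[N]\rfloor$. The event $\{N\le T,\ Y=*\}$ depends only on the first $T$ rolls and the auxiliary randomness. It has probability at least $3/8$ under $p$, by Markov's inequality, and at most $1/20$ under each $q^\varsigma$.

Hence the uniform mixture of the laws $(q^\varsigma)^{\otimes T}$ is at total variation distance more than $1/4$ from $p^{\otimes T}$. By the Cauchy–Schwarz inequality, its $\chi^2$ divergence from $p^{\otimes T}$ exceeds $1/4$. For independent uniform $\varsigma,\varsigma'$ we obtain
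$$\frac54\le1+\chi^2=\mathbb E\Big[\Big(1+\frac{2\eta^2}\ell\,\varsigma\cdot\varsigma'\Big)^T\Big]\le\cosh^b\Big(\frac{2T\eta^2}\ell\Big)\le e^{T^2\eta^4/\ell}.$$
Therefore $\mathbb E_p[N]\ge T/8\ge d\sqrt{\ell\log(5/4)}/72\ge d\sqrt m/160$. $\square$
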